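\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\rel}{\mathrm{rel}}

\title{\bf The Value of Feedback in Actuator Scheduling:\\ A Linearization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
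\maketitle

\begin{abstract}
In this letter, we ask how much is lost in linear-quadratic Gaussian control with perfect state information when the actuator schedule is fixed in advance instead of chosen by feedback. Suppose that feedback may activate $k$ of $N$ actuators per step over a horizon $T$. We show that the convex relaxation of the fixed scheduling problem, with budget $k(1+2\ln(N/k))$, is a lower bound on the cost of every feedback policy. For $k=1$ we find the best constant, which is also the exact worst-case cost ratio in the limit of weak actuation. We then determine how many actuators per step a fixed schedule needs to come within a given factor $\alpha>1$ of the feedback optimum. In the worst case over time-varying systems with unrestricted state and input dimensions, the answer is $\min\{N,k^2T^2\ln(eN/k)\}$, up to factors polylogarithmic in $kT\ln(eN/k)$. Finally, we construct stable time-invariant systems of large dimension with $N$ single-input actuators, in which one actuator chosen by feedback beats every fixed schedule with $m\le N/40$ actuators per step by a factor $N/(400m)$ in average cost.
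\end{abstract}

\section{Introduction}

In a networked control system, sensors and actuators share a channel that can serve only a few of them at a time. The designer must either reserve the channel in advance or assign it online. Reservations are easier to compute and to implement, so it matters how much performance they give up.

For sensors they give up nothing. The error covariance of a Kalman filter does not depend on the measured values, and an optimal sensor schedule can be computed offline \cite{meier}. Randomized selection \cite{gupta} and convex relaxations \cite{leny,maity} build on this fact. Work on actuator scheduling has largely adopted the same offline formulation, both for controllability metrics \cite{siami} and for quadratic costs \cite{chamon,jiao}; see the survey \cite{survey}. In particular, Jiao, Maity, Baras and Hirche \cite{jiao} derive a semidefinite relaxation and round it by tracking its Riccati trajectory. Their benchmark is the best fixed schedule. However, their controller observes the state, and it could use the state to choose the actuator too.

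Such a choice is known to help. Event-triggered control improves on periodic control for first-order systems \cite{astrom}, and rollout policies do so more generally \cite{antunes,nishida}. These results compare particular policies and do not limit what feedback can gain. The optimal policy solves a switched regulator problem whose value function is not quadratic \cite{zhang}. In stochastic optimization, the possible gain is called an adaptivity gap \cite{dean}. A static relative, the comparison of adaptive and fixed approximation of a Gaussian vector in an orthonormal basis, is studied in \cite{litvak}. We know of no published general bounds on the gap for actuator scheduling.

This letter provides such bounds for the model of \cite{jiao}, where $k$ of $N$ actuators are available at each of $T$ steps. Our contributions are as follows.
\begin{enumerate}
\item[(i)] The relaxation of \cite{jiao}, with budget $k(1+2\ln(N/k))$, bounds the cost of every feedback policy from below. For $k=1$ the best constant is the expected maximum of $N$ independent squared standard Gaussians (Theorem~\ref{thm:rel}). When a single activation has bounded effect, a logarithmically larger budget therefore replaces feedback (Corollary~\ref{cor:weak}).
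\item[(ii)] For every system, about $k^2T^2\ln(eN/k)$ actuators per step let a fixed schedule come within $1+\epsilon$ of the feedback optimum (Theorem~\ref{thm:upper}). The bound depends neither on the dimensions nor on the system matrices. Capped at $N$, it is optimal up to logarithmic factors for time-varying systems with vector inputs, for all $k$, $N$ and $T$ (Theorem~\ref{thm:law}).
\item[(iii)] In the long run, one actuator chosen by feedback can be worth a constant fraction of all $N$ actuators. This happens for stable time-invariant systems of large dimension with single-input actuators (Theorem~\ref{thm:lti}).
\end{enumerate}

Section~\ref{sec:prob} states the problem. Section~\ref{sec:upper} proves the guarantees, and Section~\ref{sec:lower} gives the worst-case examples. Section~\ref{sec:disc} discusses the state dimension and actuation costs, and Section~\ref{sec:concl} concludes.

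\emph{\textbf{Notation:}} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Mutual information, in nats, is $\mathsf I(\cdot\,;\cdot)$. The indicator of an event $\mathcal E$ is $1_{\mathcal E}$.

\section{Problem Formulation}\label{sec:prob}

The plant and the cost are
\begin{align}
x_{t+1}&=A_tx_t+\sum_{j\in S_t}B_t(j)u_t(j)+w_t,\qquad t=0,\dots,T-1,\label{eq:sys}\\
J&=\E\Big[\sum_{t=0}^{T}x_t\T Q_tx_t+\sum_{t=0}^{T-1}\sum_{j\in S_t}u_t(j)\T R_t(j)u_t(j)\Big].\label{eq:cost}
\end{align}
Here $S_t\subseteq\{1,\dots,N\}$ is the set of active actuators, and $u_t(j)=0$ for $j\notin S_t$. The inputs $u_t(j)$ may be vectors. The weights $Q_t,R_t(j)$ are positive definite. The vectors $x_0\sim\mathcal N(0,W_{-1})$ and $w_t\sim\mathcal N(0,W_t)$ are independent, with possibly singular covariances. We call $\sigma=(S_0,\dots,S_{T-1})$ the schedule.

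A \emph{feedback policy with budget $k$} chooses $(S_t,u_t)$ as a Borel function of $x_0,\dots,x_t$, subject to $|S_t|\le k$, where $1\le k\le N$. Adding idle actuators, we may assume $|S_t|=k$. Let $J_\fb(k)$ be the infimum of $J$ over these policies. Let $J_\fix(m)$ be the optimal cost when the sets $S_t$ are deterministic and $|S_t|\le m$. The input values may still depend on the state.

\begin{problem}[Value of Feedback]\label{prob}
For $\alpha>1$, find the least positive integer $m=m_\alpha(k,N,T)$ such that $J_\fix(m)\le\alpha J_\fb(k)$ for every system \eqref{eq:sys}--\eqref{eq:cost} with $N$ actuators and horizon $T$.
\end{problem}

Clearly $m_\alpha\le N$. We ask the same question of the convex relaxation. Put $V_t(j)=B_t(j)R_t(j)^{-1}B_t(j)\T$. For weights $\theta_t^j\in[0,1]$, set $K_T(\theta)=Q_T$ and
\begin{equation}\label{eq:ric}
K_t(\theta)=Q_t+A_t\T\Big(K_{t+1}(\theta)^{-1}+\sum_j\theta_t^jV_t(j)\Big)^{-1}A_t,\qquad
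J(\theta)=\sum_{t=0}^T\tr\big(K_t(\theta)W_{t-1}\big).
\end{equation}
By linear-quadratic theory \cite{bertsekas}, $J(\theta)$ is the optimal cost when all actuators are available with input weights $R_t(j)/\theta_t^j$, an input being absent if $\theta_t^j=0$. It is attained by a linear law. Binary $\theta$ correspond to fixed schedules. Scaling the weights shows that
\begin{equation}\label{eq:scale}
K_t(\theta/c)\preceq cK_t(\theta),\qquad J(\theta/c)\le cJ(\theta)\qquad(c\ge1).
\end{equation}
The relaxation with budget $b$ is
\[
J_\rel(b)=\min\Big\{J(\theta):\ \theta_t^j\in[0,1],\ \sum_j\theta_t^j\le b\ \text{ for all }t\Big\}.
\]
It is the semidefinite program of \cite[Problem~4]{jiao}, with budget $b$ and with the constant term of the cost restored.

Our main tool is the linear part of a policy. Write $x_0=W_{-1}^{1/2}g_0$ and $w_t=W_t^{1/2}g_{t+1}$, where $g=(g_0,\dots,g_T)$ is standard Gaussian. Stack all inputs in a vector $u$, so that $u_t$ is a function of $g_0,\dots,g_t$. There are matrices $F,G$, independent of the policy, such that $J=\E\|Fg+Gu\|^2$. A matrix $Z$ is \emph{causal} if its block from $g_s$ to $u_t$ vanishes for $s>t$. If $Z$ is causal and its rows vanish outside a fixed schedule, then the optimal cost of that schedule is at most $\|F+GZ\|_F^2$.

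A policy of finite cost has square-integrable inputs. Define
\[
L=\E[ug\T],\qquad \Lambda=F+GL,\qquad \rho=G(u-Lg),\qquad \delta^2=\E\|\rho\|^2 .
\]
Then $L$ is causal, and
\begin{equation}\label{eq:pyth}
\E[\rho g\T]=0,\qquad J=\|\Lambda\|_F^2+\delta^2 .
\end{equation}
The linear law $Lg$ thus saves $\delta^2$, but it may use every actuator. We will spend this saving on making it sparse.

\section{Fixed Schedules with Guarantees against Feedback}\label{sec:upper}

We begin with a standard Gaussian estimate, a form of the level-one inequality \cite{odonnell}.

\begin{lem}\label{lem:gauss}
If $\xi\sim\mathcal N(0,1)$ and the event $\mathcal E$ has probability $p>0$, then $\E[\xi^2\mid\mathcal E]\le1+2\ln(1/p)$.
\end{lem}
\begin{proof}
For given $p$, the left side is largest when $\mathcal E=\{|\xi|>a\}$. It then equals $1+a\psi(a)$, where $\psi$ is the Gaussian hazard rate, while $\ln(1/p)=\int_0^a\psi(s)\,ds$. The function $s/\psi(s)=\int_0^\infty e^{-v-v^2/(2s^2)}dv$ is increasing. Hence $\psi(s)\ge s\psi(a)/a$ on $(0,a]$, and $\ln(1/p)\ge a\psi(a)/2$.
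\end{proof}

\subsection{The Convex Relaxation as a Bound on Feedback}

For independent standard Gaussians $\xi_1,\dots,\xi_N$, let $\gamma_N=\E\max_j\xi_j^2$. Thus $\gamma_2=1+2/\pi$ and $\gamma_N\sim2\ln N$.

\begin{thm}\label{thm:rel}
Let $\gamma=k(1+2\ln(N/k))$. Every system \eqref{eq:sys}--\eqref{eq:cost} satisfies $J_\rel(\gamma)\le J_\fb(k)$. For $k=1$ one may take $\gamma=\gamma_N$, and consequently
\begin{equation}\label{eq:sharp}
J_\rel(1)\le\gamma_NJ_\fb(1).
\end{equation}
For every $N$, the constant in \eqref{eq:sharp} is the best possible over time-varying systems, even with single-input actuators.
\end{thm}

\begin{proof}
Take a policy of finite cost, and let $\theta_t^j=\|\E[gg\T1_{\{j\in S_t\}}]\|\le1$. If a scalar random variable $f$ vanishes when $j\notin S_t$, then Cauchy--Schwarz gives
\[
\|\E[fg]\|^2=\max_{\|v\|=1}\big(\E[f\langle v,g\rangle1_{\{j\in S_t\}}]\big)^2\le\theta_t^j\,\E f^2 .
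\]
Apply this to each entry of $R_t(j)^{1/2}u_t(j)$. It follows that the input cost of $Lg$ with weights $R_t(j)/\theta_t^j$ is at most the input cost of the policy. The state under $Lg$ is the orthogonal projection of the original state onto the linear functions of $g$, so the state cost does not increase either. Therefore $J(\theta)\le J$.

Now fix $t$. There are jointly Gaussian standard variables $\zeta_j$ with $\theta_t^j=\E[\zeta_j^21_{\{j\in S_t\}}]$. With $p_t^j=\Pr(j\in S_t)$, Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:thetap}
\theta_t^j\le p_t^j\big(1+2\ln(1/p_t^j)\big).
\end{equation}
The right side is concave and $\sum_jp_t^j=k$, so $\sum_j\theta_t^j\le\gamma$. If $k=1$, then $\sum_j\theta_t^j\le\E\max_j\zeta_j^2$. This is at most $\gamma_N$ by \v{S}id\'ak's inequality $\Pr(\max_j|\zeta_j|\le a)\ge\prod_j\Pr(|\zeta_j|\le a)$ \cite{sidak}. Inequality \eqref{eq:sharp} follows from \eqref{eq:scale}.

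For sharpness, take state dimension $N$, $A_t=I$, $W_{-1}=I$, no process noise, $R_t(j)=1$ and $Q_T=qI$. For the moment let $Q_t=0$ for $t<T$. Let $B_t(1),\dots,B_t(N)$ be an orthonormal basis. With budget one we have $\tr K_0(\theta)^{-1}\le N/q+T$, so
\[
J_\rel(1)\ge N^2/(N/q+T).
\]
Choose the bases independently and uniformly at random. Then $\E\max_j\langle B_t(j),x\rangle^2=\gamma_N\|x\|^2/N$ for every $x$. Define $r_T=q$ and
\[
r_t=r_{t+1}-\frac{\gamma_N}{N}\,\frac{r_{t+1}^2}{1+r_{t+1}} .
\]
At time $t$, select the $j$ that maximizes $|\langle B_t(j),x_t\rangle|$, and apply the input $u$ that minimizes $u^2+r_{t+1}\|x_{t+1}\|^2$. Averaged over the current basis, this minimum is $r_t\|x_t\|^2$. Hence some deterministic choice of bases has $J_\fb(1)\le Nr_0$. Since $1/r_t\ge1/r_{t+1}+\gamma_N/(N(1+q))$,
\[
\frac{J_\rel(1)}{Nr_0}\ge\frac{\gamma_N}{(1+q)(1+N/(qT))}.
\]
Take $q$ small and then $T$ large. Finally, replace $Q_t=0$ by a small multiple of $I$. This does not decrease $J_\rel(1)$, and it changes the cost of the policy arbitrarily little.
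\end{proof}

To pass from weights to schedules, we measure the effect of a single activation by
\[
\kappa(\theta)=\max_{t,j}\big\|V_t(j)^{1/2}K_{t+1}(\theta)V_t(j)^{1/2}\big\| .
\]
The next lemma uses the concavity argument familiar from random sensor selection \cite{gupta}.

\begin{lem}\label{lem:round}
Let $\kappa\ge\kappa(\theta)$ and $\pi_t^j=\min\{1,(1+\kappa)\theta_t^j\}$. At each time, divide the actuators into groups in which the $\pi_t^j$ sum to at most one. Independently for each time and group, draw at most one actuator with these probabilities. The expected optimal cost of the resulting schedule is at most $J(\theta)$.
\end{lem}
\begin{proof}
Let $P=K_{t+1}(\theta)^{-1}$. Let $X_l$ be the matrix $V_t(j)$ drawn from group $l$, or zero if there is none. For deterministic $M\succeq P$, the matrix $Y=M^{-1/2}X_lM^{-1/2}$ satisfies $0\preceq Y\preceq\kappa I$. Thus
\[
\E(I+Y)^{-1}\preceq I-\frac{\E Y}{1+\kappa}\preceq\Big(I+\frac{\E Y}{1+\kappa}\Big)^{-1}.
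\]
This gives $\E(M+X_l)^{-1}\preceq(M+\sum_{j\in l}\theta_t^jV_t(j))^{-1}$ if all $\pi_t^j<1$ in the group. If some $\pi_t^j=1$, the same inequality is immediate. Treating the groups one at a time, we get
\[
\E\Big(P+\sum_lX_l\Big)^{-1}\preceq\Big(P+\sum_j\theta_t^jV_t(j)\Big)^{-1}.
\]
The map \eqref{eq:ric} is monotone and concave in $K_{t+1}$, and the draws at time $t$ are independent of the later ones. Jensen's inequality and backward induction give $\E K_t(\sigma)\preceq K_t(\theta)$.
\end{proof}

\begin{cor}\label{cor:weak}
(a) If $\theta$ attains $J_\rel(\gamma)$ and $m\ge2(1+\kappa(\theta))\gamma$, then $J_\fix(m)\le J_\fb(k)$.

(b) If $\theta^*$ attains $J_\rel(1)$ and $\kappa^*=\kappa(\theta^*)<1$, then $J_\fix(1)\le\gamma_NJ_\fb(1)/(1-\kappa^*)$.
\end{cor}
\begin{proof}
For (a), take $\kappa=\kappa(\theta)$, start from singletons, and merge groups while possible. At the end any two groups have total probability above one, so there are at most $2(1+\kappa)\gamma$ groups. For (b), take $\theta=(1-\kappa^*)\theta^*$ and $\kappa=\kappa^*/(1-\kappa^*)$. By \eqref{eq:scale}, $\kappa\ge\kappa(\theta)$ and $J(\theta)\le J_\rel(1)/(1-\kappa^*)$. Here $\pi=\theta^*$, so one group suffices. In both cases, apply Lemma~\ref{lem:round} and Theorem~\ref{thm:rel}.
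\end{proof}

\begin{remark}
Both guarantees are achieved in expectation by solving one semidefinite program and sampling. In the example of Theorem~\ref{thm:rel}, $\kappa^*$ is arbitrarily small. Hence the worst ratio $J_\fix(1)/J_\fb(1)$ among systems with $\kappa^*\le\kappa_0$ tends to exactly $\gamma_N$ as $\kappa_0\to0$.
\end{remark}

\subsection{Sampling Algorithm and a Guarantee for All Systems}

When inputs are cheap, $\kappa$ is large and Corollary~\ref{cor:weak} says little. We now give a bound that is free of the system data. The fixed schedule will be a union of schedules that the feedback policy itself produces.

Fix a policy with budget $k$ and finite cost $J$, and put
\[
H=kT\ln(eN/k),\qquad h=48H .
\]
Note that $H\ge T$ and that $\sigma=\sigma(g)$ takes at most $e^H$ values. Square matrices below are divided into blocks according to $g_0,\dots,g_T$. The key lemma extracts a sparse causal law from pairs of runs with a common past.

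\begin{lem}\label{lem:sample}
There are jointly distributed random matrices $U,C,D,\Delta$ with the following properties.
\begin{enumerate}
\item[(a)] $U$ is causal, and its rows vanish outside the union of $2(T+1)$ schedules of budget $k$. The matrix $C$ is block lower triangular, and $GU=GLC+D$.
\item[(b)] $\E C=I$ and $\E D=0$.
\item[(c)] $\E[C\T C]\preceq hI$, \ $\E[CC\T]\preceq hI$, \ and $\E\|D\|_F^2\le h\delta^2$.
\item[(d)] $\Delta=\operatorname{diag}(a_0I,\dots,a_TI)$ with $0\le a_s\le3$ and $\E a_s=1$, and $\E\|C-\Delta\|_F^2\le(T+1)h^2$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Pairs of runs.} Fix $s\in\{0,\dots,T\}$. Obtain $g'$ from $g$ by resampling $g_s,\dots,g_T$ independently, and let primes denote quantities evaluated at $g'$. Let $Y=(\sigma,\sigma')$. For a value $y$ of probability $p_s(y)>0$, write $\E_y$ for expectation given $Y=y$, and set
\[
U_s(y)=\E_y[(u-u')g_s\T],\qquad C_s(y)=\E_y[(g-g')g_s\T],\qquad D_s(y)=\E_y[(\rho-\rho')g_s\T].
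\]
The two runs agree before time $s$, so the rows of $U_s(y)$ and $C_s(y)$ before time $s$ vanish. The rows of $U_s(y)$ also vanish outside the two schedules in $y$, and $GU_s=GLC_s+D_s$. Since $g_s$ is independent of $g'$, the mean of $C_s(Y)$ is the $s$-th block column $I_s$ of the identity. By \eqref{eq:pyth}, the mean of $D_s(Y)$ is zero.

\emph{Conditional estimates.} Put $\lambda_s(y)=\|\E_y[g_sg_s\T]\|$ and $\ell_s(y)=1+2\ln(1/p_s(y))$. For every square-integrable random vector $f$ and every vector $v$,
\begin{align}
\|\E_y[fg_s\T]\|_F^2&\le\lambda_s(y)\,\E_y\|f\|^2,\label{eq:e1}\\
\|C_s(y)v\|^2&\le2\ell_s(y)\,\E_y\langle v,g_s\rangle^2,\label{eq:e2}\\
\|C_s(y)-I_s\|_F&\le3\ell_s(y).\label{eq:e3}
\end{align}
Inequality \eqref{eq:e1} is Cauchy--Schwarz applied to each row. Inequality \eqref{eq:e2} follows from Cauchy--Schwarz and Lemma~\ref{lem:gauss}, because $g-g'$ has variance at most $2$ in every unit direction.

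For \eqref{eq:e3}, let $\|\Theta\|_F=1$ and $\phi=(g-g')\T\Theta g_s-\tr(\Theta\T I_s)$. This is a centered polynomial of degree two in Gaussian variables, with variance at most $3$. Hypercontractivity \cite{odonnell} gives $\|\phi\|_{L^q}\le(q-1)\sqrt3$ for $q\ge2$. With $q=1+\ell_s(y)$, H\"older's inequality yields
\[
\E_y\phi\le p_s(y)^{-1/q}\|\phi\|_{L^q}\le\sqrt{3e}\,\ell_s(y)\le3\ell_s(y).
\]
Maximizing over $\Theta$ proves \eqref{eq:e3}.

\emph{Information estimates.} Let $\bar\lambda_s$ and $\bar\ell_s$ be the means of $\lambda_s$ and $\ell_s$ under $p_s$. The entropy of $Y$ is at most $2H$, so $\bar\ell_s\le5H$. We bound $\bar\lambda_s$ by mutual information, as is done for selection bias in \cite{russo}. Let $d(y)$ be the relative entropy of the law of $g_s$ given $Y=y$ with respect to $\mathcal N(0,I)$. For a unit vector $v$, the Gibbs variational inequality gives
\[
\tfrac14\E_y\langle v,g_s\rangle^2\le d(y)+\ln\E e^{\langle v,g_s\rangle^2/4}=d(y)+\ln\sqrt2 .
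\]
Hence $\bar\lambda_s\le2+4\,\mathsf I(g_s;Y)$. By independence,
\[
\mathsf I(g_s;Y)\le\mathsf I(g_s;\sigma,g')=\mathsf I(g_s;\sigma\mid g_0,\dots,g_{s-1}).
\]
By the chain rule, the last terms sum over $s$ to $\mathsf I(g;\sigma)\le H$. Therefore
\begin{equation}\label{eq:chain}
\sum_s\bar\lambda_s\le2(T+1)+4H\le8H .
\end{equation}

\emph{Sampling.} Define
\[
a_s(y)=\frac{3}{1+\lambda_s(y)/\bar\lambda_s+\ell_s(y)/\bar\ell_s}.
\]
Then $p_s/a_s$ is a probability distribution, and
\begin{equation}\label{eq:weights}
a_s\le3,\qquad a_s\lambda_s\le3\bar\lambda_s,\qquad a_s\ell_s\le15H .
\end{equation}
Draw $y_s$ from $p_s/a_s$, independently for each $s$, and abbreviate $a_s=a_s(y_s)$. Let the $s$-th block columns of $U,C,D$ be $a_sU_s(y_s)$, $a_sC_s(y_s)$, $a_sD_s(y_s)$. Properties (a) and (b) follow, and so does $\E a_s=1$.

For second moments, use $\E[a_s^2\,\varphi(y_s)]=\sum_yp_s(y)a_s(y)\varphi(y)$, valid for any function $\varphi$. The block columns are independent, so \eqref{eq:e2} and \eqref{eq:weights} give
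\[
\E\|Cv\|^2\le\|v\|^2+\sum_s\E\|a_sC_s(y_s)v_s\|^2\le(1+30H)\|v\|^2 .
\]
Next apply \eqref{eq:e1} to $f=\langle v,g-g'\rangle$ and to $f=\rho-\rho'$. Their second moments are at most $2\|v\|^2$ and $2\delta^2$, since the two runs are independent and identically distributed given their common past. With \eqref{eq:chain} and \eqref{eq:weights},
\[
\E\|C\T v\|^2\le6\|v\|^2\sum_s\bar\lambda_s\le h\|v\|^2,\qquad \E\|D\|_F^2\le6\delta^2\sum_s\bar\lambda_s\le h\delta^2 .
\]
Finally, \eqref{eq:e3} and \eqref{eq:weights} give $\E\|C-\Delta\|_F^2\le\sum_s9\cdot15H\cdot\bar\ell_s\le(T+1)h^2$.
\end{proof}

Up to the centered error $D$, the sparse law $U$ acts like $LC$. Algorithm~\ref{alg} combines independent samples so that the matrices $C$ add up to the identity. It is a matrix iteration of randomized Kaczmarz type \cite{strohmer}. The last line removes the residual exactly, which is necessary because $F$ may be arbitrarily large compared with $\Lambda$.

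\begin{algorithm}[ht]
\caption{Conversion of a Feedback Policy to a Fixed Schedule}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} a feedback policy and a number of rounds $\nu$
\State $M_0\gets I$, \ $Z_0\gets0$, \ $\eta\gets1/h$
\For{$i=1:\nu$}
\State draw an independent copy $(U_i,C_i,D_i,\Delta_i)$ from Lemma~\ref{lem:sample}
\State $Z_i\gets Z_{i-1}+\eta U_iM_{i-1}$, \quad $M_i\gets(I-\eta C_i)M_{i-1}$
\EndFor
\State \textbf{Output} the union of all sampled schedules, and $Z=Z_\nu(I-M_\nu)^{-1}$ if the inverse exists
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
There is an absolute constant $c_0$ such that, for every system \eqref{eq:sys}--\eqref{eq:cost} and every $0<\epsilon\le1/4$,
\[
J_\fix(m)\le(1+\epsilon)J_\fb(k)\qquad\text{whenever}\qquad m\ge c_0\,kTH\ln(H/\epsilon).
\]
\end{thm}

\begin{proof}
If $J=0$, then $u=0$ and the empty schedule suffices. Let $J>0$. Each $M_i$ is block lower triangular. Hence $Z$, when defined, is causal and is supported on the output schedule, which has at most $2k(T+1)\nu$ actuators per step. Since $\eta\sum_iC_iM_{i-1}=I-M_\nu$, Lemma~\ref{lem:sample}(a) gives
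\begin{equation}\label{eq:closed}
F+GZ=(\Lambda+\Sigma-\Lambda M_\nu)(I-M_\nu)^{-1},\qquad \Sigma=\eta\sum_{i=1}^\nu D_iM_{i-1}.
\end{equation}

We first bound $\Sigma$. By Lemma~\ref{lem:sample}(b,c),
\begin{equation}\label{eq:contr}
\E[(I-\eta C)\T(I-\eta C)]\preceq(1-\eta)I,\qquad \E[(I-\eta C)(I-\eta C)\T]\preceq(1-\eta)I .
\end{equation}
The second inequality gives $\E[M_iM_i\T]\preceq(1-\eta)^iI$ by induction. The terms of $\Sigma$ are martingale differences, so $\E\Sigma=0$ and
\[
\E\|\Sigma\|_F^2\le\eta^2h\delta^2\sum_{i\ge1}(1-\eta)^{i-1}=\delta^2 .
\]
By \eqref{eq:pyth}, $\E\|\Lambda+\Sigma\|_F^2\le J$.

We next bound the operator norm of $M_\nu$ without using the dimension. Let $\Pi_0=I$ and $\Pi_i=(I-\eta\Delta_i)\Pi_{i-1}$. The $T+1$ diagonal blocks of $\Pi_i$ are multiples of $I$ by numbers in $[0,1]$ with mean $(1-\eta)^i$. Hence $\E\|\Pi_i\|^2\le(T+1)(1-\eta)^i$. Moreover,
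\[
M_i-\Pi_i=(I-\eta C_i)(M_{i-1}-\Pi_{i-1})-\eta(C_i-\Delta_i)\Pi_{i-1}.
\]
Put $f_i=(\E\|M_i-\Pi_i\|_F^2)^{1/2}$. The first inequality in \eqref{eq:contr} and Lemma~\ref{lem:sample}(d) give
\[
f_i\le\sqrt{1-\eta}\,f_{i-1}+(T+1)(1-\eta)^{(i-1)/2},\qquad f_0=0 .
\]
It follows that $(\E\|M_\nu\|^2)^{1/2}\le(\nu+1)(T+1)(1-\eta)^{(\nu-1)/2}$. Thus some $\nu=O(H\ln(H/\epsilon))$ gives $\E\|M_\nu\|^2\le\epsilon^3$.

Combining the two expectations, some outcome satisfies
\[
\|\Lambda+\Sigma\|_F^2+J\|M_\nu\|^2/\epsilon^2\le(1+\epsilon)J .
\]
For this outcome $\|M_\nu\|\le2\epsilon\le1/2$, so $Z$ is defined. By \eqref{eq:closed},
\[
\|F+GZ\|_F\le\frac{\sqrt{1+\epsilon}+2\epsilon}{1-2\epsilon}\sqrt J .
\]
Divide $\epsilon$ by an absolute constant and take the infimum over policies.
\end{proof}

\begin{remark}\label{rem:causal}
Algorithm~\ref{alg} uses conditional expectations under the given policy. It proves existence, and we make no claim about its running time. Without process noise, only the block $s=0$ is needed, and the same proof gives the budget $O(kH\ln(H/\epsilon))$. The next section shows that disturbances revealed over time do cost the additional factor $T$, up to logarithms.
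\end{remark}

\section{Worst-Case Examples}\label{sec:lower}

\subsection{Finite Horizon}

It is convenient to describe examples with hard constraints. In a \emph{constrained instance}, independent standard Gaussian vectors $y_0,y_1,\dots$ are revealed at times $0,1,\dots$, the stacked input $u$ must lie in a subspace $\mathcal U$, and the cost is the expectation of a positive semidefinite quadratic form in $(y,u)$.

\begin{lem}\label{lem:real}
Suppose that, in a constrained instance, a feedback policy with budget $k$ and bounded inputs has cost at most $a$. Suppose also that, on every fixed schedule of budget $m$, the best feasible causal linear law has cost greater than $\alpha a$. Then some system \eqref{eq:sys}--\eqref{eq:cost} with the same actuators and horizon, and with state dimension $\dim y+\dim u$, has $J_\fix(m)>\alpha J_\fb(k)$.
\end{lem}
\begin{proof}
Take $A_t=I$, and store each $y_s$ and each input in its own state coordinates. As terminal cost, use the given form plus $\Gamma\dist(u,\mathcal U)^2$. On a fixed schedule, the best causal linear law solves a finite-dimensional least-squares problem, whose value tends to the constrained value as $\Gamma\to\infty$. There are finitely many schedules, so one finite $\Gamma$ preserves all the strict inequalities. The feedback policy pays no penalty. Now add a small multiple of $I$ to every weight. Optimal laws on fixed schedules are then linear, their costs have not decreased, and the cost of the feedback policy has increased arbitrarily little.
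\end{proof}

The following theorem solves Problem~\ref{prob} up to logarithmic factors. Note that $kTH=k^2T^2\ln(eN/k)$.

\begin{thm}\label{thm:law}
For every $\alpha>1$ there are constants $c_\alpha,C_\alpha>0$ such that, for all $1\le k\le N$ and $T\ge1$,
\[
c_\alpha\min\Big\{N,\frac{kTH}{\ln^2(eH)}\Big\}\ \le\ m_\alpha(k,N,T)\ \le\ \min\big\{N,\ C_\alpha\,kTH\ln(eH)\big\}.
\]
The lower bound is attained by time-varying systems with vector inputs and unrestricted dimension.
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, the controller will record the quantized disturbances as a word, and then confirm this word through its choice of actuators. We combine list recovery of random codes \cite{guruswami} with the heavy-path argument for trees \cite{sleator}.

Let $\epsilon=1/(8\alpha)$. Choose a finite set $\Omega\subset[-b,b]$ with $|\Omega|\ge3$ that quantizes a standard Gaussian with mean square error at most $\epsilon$. Let $m\ge1$ be an integer with $\omega:=\ln(N/(2m))\ge2\ln|\Omega|$. Put
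\[
\tau=\lceil T/2\rceil,\qquad d=\Big\lfloor\frac{k\omega}{2\ln|\Omega|}\Big\rfloor\ge\frac{k\omega}{4\ln|\Omega|},\qquad \mathcal X=(\Omega^d)^\tau .
\]
An element $z=(z_0,\dots,z_{\tau-1})$ of $\mathcal X$ is a word with letters in $\Omega^d$. We have $|\mathcal X|\le e^{k\tau\omega/2}$.

\emph{A code.} Form $k$ disjoint groups of $\lfloor N/k\rfloor$ actuators. Call $\tau-1,\dots,2\tau-2$ the checking times. To every word, checking time and group, assign an independent uniformly random actuator of that group. A schedule \emph{admits} a word if it activates all $k\tau$ actuators assigned to the word.

By the arithmetic--geometric mean inequality, a given schedule of budget $m$ admits a given word with probability at most $(2m/N)^{k\tau}=e^{-k\tau\omega}$. On the checking times there are at most $(eN/m)^{m\tau}\le e^{2m\tau\omega}$ such schedules, since $\omega\ge2$. The probability that one of them admits $l$ distinct words is therefore at most $\exp(2m\tau\omega-lk\tau\omega/2)$. This is less than one if $l>4m/k$. Fix an assignment for which every schedule of budget $m$ admits at most $4m/k$ words.

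\emph{The instance.} The disturbances are $y_0,\dots,y_{\tau-1}\in\R^d$. At each time $s<\tau-1$, actuator $1$ supplies a real vector $\mu_s$ indexed by the prefixes $(z_0,\dots,z_s)$. At a checking time, each actuator has one input coordinate for each word assigned to it. The inputs of a group thus form a vector in $\R^{\mathcal X}$. Any other input coordinates have no effect. There are two constraints:
\begin{itemize}
\item all $k\tau$ vectors supplied at the checking times equal one vector $\mu\in\R^{\mathcal X}$;
\item each entry of $\mu_s$ is the sum of $\mu$ over the words with that prefix.
\end{itemize}
With $r=\epsilon\tau d$, the cost is the expectation of
\[
\sum_{s=0}^{\tau-1}\Big\|y_s-\sum_z\mu(z)z_s\Big\|^2+r\|\mu\|^2 .
\]
A feedback policy quantizes each $y_s$ as it arrives. It lets $\mu_s$ be the indicator of the current prefix and $\mu$ the indicator of the final word. Its budget is $k$, and its cost is at most $2\epsilon\tau d=\tau d/(4\alpha)$.

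\emph{Fixed schedules.} Fix a schedule of budget $m$, and let $\mathcal Y$ be its set of admitted words. Every feasible $\mu$ is supported on $\mathcal Y$. The cost of a linear law is the sum of the costs of its responses to the $\tau d$ unit disturbances. Let $\mu$ now be the response to coordinate $i$ of $y_s$. If $s\ge1$, causality forces the response of $\mu_{s-1}$ to vanish. Hence $\mu$ sums to zero on each class of words of $\mathcal Y$ with a common prefix $(z_0,\dots,z_{s-1})$.

In each class choose a most frequent next letter. Let $n_s$ be the number of words of $\mathcal Y$ whose letter $z_s$ is not the chosen one, and let $n_0=|\mathcal Y|$. Subtracting the chosen letter within each class, we get
\[
\Big(\sum_z\mu(z)z_{s,i}\Big)^2\le4b^2n_s\|\mu\|^2 .
\]
This also holds for $s=0$, directly by Cauchy--Schwarz. The response therefore costs at least
\[
\Big(1-\sum_z\mu(z)z_{s,i}\Big)^2+r\|\mu\|^2\ge\frac1{1+4b^2n_s/r}.
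\]
Whenever a word is counted in $n_s$ with $s\ge1$, the size of its class is at least halved by the next letter. So $\sum_sn_s\le|\mathcal Y|\log_2(2|\mathcal Y|)$, read as zero if $\mathcal Y$ is empty. By Jensen's inequality, the total cost is at least $\tau d/2$ provided that
\[
4b^2|\mathcal Y|\log_2(2|\mathcal Y|)\le\epsilon\tau^2d .
\]
By Lemma~\ref{lem:real}, there is thus a constant $c=c(\alpha)\le1/e$ such that $m_\alpha>m$ whenever
\begin{equation}\label{eq:cond}
m\le cN\qquad\text{and}\qquad m\ln(2+m/k)\le c\,k^2T^2\ln(N/m).
\end{equation}

Finally, write $\ell=\ln(eH)$ and let $m\le(c/6)\min\{N,kTH/\ell^2\}$. Then $m/k\le H^2$, so $\ln(2+m/k)\le2\ell$. Also $\ln(eN/k)\le\ln(N/m)+2\ell\le3\ell\ln(N/m)$. These inequalities imply \eqref{eq:cond}.
\end{proof}

\subsection{Time-Invariant Systems with Single-Input Actuators}

For long horizons, Theorem~\ref{thm:law} requires a budget of order $N$. We now show that this conclusion needs neither time variation nor vector inputs. Let $\bar J_\fb(k)$ and $\bar J_\fix(m)$ denote the optimal long-run average costs, defined by the limit superior. Fixed schedules need not be periodic. We use a Kolmogorov--Rogozin type estimate, proved by Esseen's method \cite{esseen}.

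\begin{lem}\label{lem:modes}
Let $X_1,\dots,X_M$ be independent, finitely valued random vectors with $\Pr(\sum_iX_i\ne0)\le\beta\le1/10$. Let $c_i$ be a most likely value of $X_i$, and let $\beta_i=\Pr(X_i\ne c_i)$. Then $\sum_i\beta_i\le5\beta$ and $\sum_ic_i=0$.
\end{lem}
\begin{proof}
The characteristic functions satisfy $\prod_i|\varphi_i(\xi)|\ge1-2\beta$ for all $\xi$. Hence
\[
\sum_i(1-|\varphi_i(\xi)|^2)\le-2\ln(1-2\beta)\le5\beta .
\]
Average over $\xi\sim\mathcal N(0,s^2I)$ and let $s\to\infty$. The mean of $|\varphi_i(\xi)|^2$ tends to $\sum_c\Pr(X_i=c)^2\le1-\beta_i$, which proves the first claim. Consequently, with probability at least $1/2>\beta$, every $X_i$ equals $c_i$. This event intersects $\{\sum_iX_i=0\}$.
\end{proof}

\begin{thm}\label{thm:lti}
For every $N\ge40$ there is a finite-dimensional time-invariant system with $N$ single-input actuators, Schur stable $A$ and positive definite weights such that
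\[
\bar J_\fix(m)\ge\frac{N}{400\,m}\,\bar J_\fb(1)\qquad\text{for all }1\le m\le N/40 .
\]
More precisely, $\bar J_\fb(1)\le2$ and $\bar J_\fix(m)\ge N/(200m)$.
\end{thm}

\begin{proof}
The plant will accept many pulse trains, each pushing in one direction with its own prime period. Feedback plays the one train it needs. A fixed schedule must provide for many trains, and their periods keep them from sharing time slots.

\emph{The system.} Let $d=\lfloor N/2\rfloor$. Let $\mathcal V\subset\R^N$ consist of the values at $1,\dots,N$ of the real polynomials of degree less than $d$. Every nonzero vector of $\mathcal V$ has more than $N/2$ nonzero entries. Choose unit vectors $a_1,\dots,a_M\in\mathcal V$ such that every unit vector of $\mathcal V$ is within $N^{-1/2}$ of one of them. Choose distinct primes $p_1,\dots,p_M\ge N$, and let $P$ be their product. Let $\mathcal U$ be the space of sequences of length $P$ of the form
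\[
t\mapsto\sum_if_i(t)a_i,\qquad f_i\text{ real and $p_i$-periodic}.
\]
It is invariant under cyclic shifts.

Define the \emph{batch} $v_t=(u_{t-j}(j))_{j=1}^N$ and the window $\mathbf v_t=(v_{t-P+1},\dots,v_t)$. The state consists of a shift register of past inputs, which determines $\mathbf v_t$, and a disturbance $y_t\in\mathcal V$. The disturbance obeys $y_{t+1}=\lambda y_t+w_t$ with $0<\lambda<1$, and is stationary and standard Gaussian on $\mathcal V$. The state matrix is thus Schur stable. With $\av$ denoting the average over the window, the stage cost is
\begin{equation}\label{eq:stage}
\|y_t-\av v\|^2+N^{-2}\av\|v\|^2+\Gamma\dist(\mathbf v_t,\mathcal U)^2 .
\end{equation}
We choose $\Gamma$ first and $\lambda$ afterwards.

\emph{Fixed schedules.} Fix a window and a schedule of budget $m\le N/40$. We bound the expectation of \eqref{eq:stage} from below by minimizing over the scheduled inputs with $y=y_t$ known. First impose $\mathbf v_t\in\mathcal U$. The inputs of the window are applied during at most $2P$ steps, and a nonzero batch needs more than $N/2$ activations. So all batches vanish outside a deterministic set of at most $\beta P$ positions, where $\beta=4m/N\le1/10$.

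The minimizer is linear in $y$. Its batch at position $s$ can therefore be written as $\sum_i\langle f_i(s),y\rangle a_i$, with $p_i$-periodic functions $f_i$ valued in $\mathcal V$. Take $s$ uniformly at random in the window. By the Chinese remainder theorem, the matrices $X_i=a_if_i(s)\T$ are independent. Their sum vanishes with probability at least $1-\beta$. By Lemma~\ref{lem:modes}, subtracting their most likely values leaves the sum unchanged. We may thus assume that $f_i$ is nonzero with probability $\beta_i$, where $\sum_i\beta_i\le5\beta\le1/2$.

For fixed $y$, let $\mu_i$ be the mean of $\langle f_i(s),y\rangle$ over $s$. Terms with $\beta_i=0$ vanish and are omitted. By Cauchy--Schwarz, the variance of $\langle f_i(s),y\rangle$ is at least $\mu_i^2(1/\beta_i-1)\ge\mu_i^2/(2\beta_i)$. By independence, $\av\|v\|^2$ is at least the sum of these variances. The stage cost is therefore at least
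\[
\min_\mu\Big\{\Big\|y-\sum_i\mu_ia_i\Big\|^2+\sum_i\frac{\mu_i^2}{2N^2\beta_i}\Big\}=y\T(I+V)^{-1}y,\qquad V=2N^2\sum_i\beta_ia_ia_i\T .
\]
Here $\tr V\le40mN$ and $d\ge0.48N$. The expectation over $y$ is at least
\[
\frac{d^2}{d+\tr V}\ge\frac{N}{180m}.
\]
As $\Gamma\to\infty$, the expected penalized minimum increases to the expected constrained minimum. A window has only finitely many activation patterns. Hence one finite $\Gamma$ makes the expected stage cost at least $N/(200m)$ for all $m\le N/40$, all schedules, all $\lambda$ and all $t\ge P+N$.

\emph{Feedback.} Let $\chi_i$ be the $p_i$-periodic function with average one that has equal pulses at $0,N,\dots,(\lfloor p_i/N\rfloor-1)N$ and vanishes at the other residues. Its pulses are at least $N$ steps apart, and $\av\chi_i^2\le2N$.

Divide time into epochs of length $\tau$. At the start $t_0$ of an epoch, read $y=y_{t_0}$ and choose $i$ with $\big\|y-\|y\|a_i\big\|^2\le\|y\|^2/N$. Apply the batches $v_t=\|y\|\chi_i(t)a_i$ for $t_0+N\le t\le t_0+\tau$, and let all remaining batches be zero. A batch uses its $N$ actuators at $N$ consecutive times. So this policy is causal and activates at most one actuator per step.

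After the first $N+P$ steps of the epoch, the window lies in $\mathcal U$, with $\av v=\|y\|a_i$ and $\av\|v\|^2\le2N\|y\|^2$. At these steps the expected cost is at most $3d/N+o(1)\le3/2+o(1)$, as $\lambda\to1$ with $\tau$ fixed. The expected cost of the first $N+P$ steps is bounded independently of $\tau$ and $\lambda$. Choosing $\tau$ large and then $\lambda$ close to one makes the average cost less than $2$.

Finally, add a small multiple of the identity to the state and input weights. The lower bound remains valid. The feedback cost stays below $2$, since its states and inputs have bounded second moments.
\end{proof}

\section{Discussion on State Dimension and Actuation Costs}\label{sec:disc}

\subsection{State Dimension}

The systems in Section~\ref{sec:lower} have very large state dimension $n$. One might therefore hope that a budget of $k$ times a polynomial in $\ln(nNT)$ always replaces feedback. The next example rules this out. It borrows multilinear extensions and axis-parallel lines from probabilistic proof checking \cite{babai}.

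\begin{prop}
There is a sequence of time-varying systems with $N\to\infty$ single-input actuators and $n,T\le N^{O(\ln N)}$ such that $J_\fix(\lfloor N^{1/7}\rfloor)/J_\fb(1)\to\infty$.
\end{prop}
\begin{proof}
Let $d=2^r$, and let $q$ be a prime between $rd^3$ and $2rd^3$. Index time by the axis-parallel lines $l$ of $\mathbb F_q^r$. At time $l$, index the $N=q^2$ actuators by the affine functions $\varphi:l\to\mathbb F_q$. For $p\in l$ and $c\in\mathbb F_q$, impose the constraint that
\[
\mu_p(c)=\sum_{\varphi:\ \varphi(p)=c}u_l(\varphi)
\]
is the same for all axis-parallel lines $l$ through $p$. Let $\omega(c)$, $c\in\mathbb F_q$, be the levels of a quantizer whose Gaussian mean square error tends to zero as $q\to\infty$. The disturbance $y\in\R^d$ is revealed at time zero and is indexed by $\{0,1\}^r$. The cost is $\E\|y-\pi(u)\|^2$, where $\pi(u)_p=\sum_c\omega(c)\mu_p(c)$.

A feedback policy quantizes $y$ to a function $\{0,1\}^r\to\mathbb F_q$ and forms its multilinear extension $f$. At time $l$ it applies a unit input to the actuator $f|_l$. This is feasible and costs $o(d)$.

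Now fix a schedule of budget $m=d/2$. Among its feasible inputs, let $\mathcal K_l$ and $\mathcal K_p$ be the subspaces on which $u_l=0$ and $\mu_p=0$, respectively. For $p\in l$ we have $\mathcal K_l\subseteq\mathcal K_p$, so $\mathcal K_p$ has codimension at most $m$. Equality holds unless two functions scheduled at time $l$ agree at $p$. This excludes at most $m^2$ points of $l$.

Choose $p^*\in\mathbb F_q^r$ uniformly. Walk from each $p\in\{0,1\}^r$ to $p^*$ by replacing one coordinate at a time. Each step ends at a uniform point of its line. With probability at least $1-drm^2/q>0$, no step of any walk ends at an excluded point of its line. Then $\mathcal K_{p^*}\subseteq\mathcal K_p$ for all $p\in\{0,1\}^r$. Hence $\pi$ has rank at most $m$ on the feasible inputs, and the cost is at least $d/2$.

For large $r$ we have $d/2\ge N^{1/7}$. Lemma~\ref{lem:real} gives the claim, with $T=rq^{r-1}$ and $n=d+NT$.
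\end{proof}

We do not know whether a polynomial gap in the budget can occur when $n$ and $T$ are polynomial in $N$.

\subsection{Actuation Costs}

Suppose, as in \cite{jiao}, that activating actuator $j$ at time $t$ also costs $c_t(j)\ge0$. The inequalities $J(\theta)\le J$ and \eqref{eq:thetap} do not require $|S_t|=k$. The total cost of every feedback policy with budget $k$ is therefore at least
\[
\min\Big\{J(\theta)+\sum_{t,j}c_t(j)p_t^j:\ \ \theta_t^j,p_t^j\in[0,1],\ \ \sum_jp_t^j\le k,\ \ \theta_t^j\le p_t^j\big(1+2\ln(1/p_t^j)\big)\Big\}.
\]
This is again a convex program. For $N=1$ it gives a lower bound on the cost of every event-triggered controller for \eqref{eq:sys}.

\section{Conclusions}\label{sec:concl}

This letter has compared fixed and state-feedback actuator schedules under Gaussian noise and quadratic cost. With a logarithmically larger budget, the convex relaxation bounds every feedback policy, and fixed schedules inherit this property when single activations have bounded effect. Over all systems, the budget that replaces feedback is $\min\{N,k^2T^2\ln(eN/k)\}$, up to factors polylogarithmic in $kT\ln(eN/k)$. In the long run it can be of order $N$ even for time-invariant systems with single-input actuators. The exact logarithmic factors and the dependence on the state dimension remain open.

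\begin{thebibliography}{99}\small
\bibitem{meier} L. Meier, J. Peschon, and R. Dressler, ``Optimal control of measurement subsystems,'' \emph{IEEE Trans. Autom. Control}, vol. 12, 1967.
\bibitem{gupta} V. Gupta, T. H. Chung, B. Hassibi, and R. M. Murray, ``On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{leny} J. Le Ny, E. Feron, and M. A. Dahleh, ``Scheduling Kalman filters in continuous time,'' arXiv:0810.5148, 2008.
\bibitem{maity} D. Maity, D. Hartman, and J. S. Baras, ``Sensor scheduling for linear systems: A covariance tracking approach,'' \emph{Automatica}, vol. 136, 2022.
\bibitem{siami} M. Siami, A. Olshevsky, and A. Jadbabaie, ``Deterministic and randomized actuator scheduling with guaranteed performance bounds,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{chamon} L. F. O. Chamon, A. Amice, and A. Ribeiro, ``Approximately supermodular scheduling subject to matroid constraints,'' arXiv:2003.08841, 2020.
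\bibitem{jiao} J. Jiao, D. Maity, J. S. Baras, and S. Hirche, ``Actuator scheduling for linear systems: A convex relaxation approach,'' arXiv:2203.02321, 2022.
\bibitem{survey} L. Ballotta, G. Joseph, \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{astrom} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{antunes} D. Antunes and W. P. M. H. Heemels, ``Rollout event-triggered control: Beyond periodic control performance,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{nishida} S. Nishida and K. Okano, ``Linear quadratic control with event-based control actions: Performance beyond periodic control,'' arXiv:2611.27416, 2026.
\bibitem{zhang} W. Zhang, J. Hu, and A. Abate, ``On the value functions of the discrete-time switched LQR problem,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
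\bibitem{dean} B. C. Dean, M. X. Goemans, and J. Vondr\'ak, ``Approximating the stochastic knapsack problem: The benefit of adaptivity,'' \emph{Math. Oper. Res.}, vol. 33, 2008.
\bibitem{litvak} A. E. Litvak and K. Tikhomirov, ``Order statistics of vectors with dependent coordinates, and the Karhunen--Lo\`eve basis,'' arXiv:1609.02126, 2016.
\bibitem{bertsekas} D. P. Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol. I. Athena Scientific, 1995.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Chs. 5, 9 and 11. Cambridge Univ. Press, 2014.
\bibitem{sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol. 62, 1967.
\bibitem{russo} D. Russo and J. Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
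\bibitem{strohmer} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol. 15, 2009.
\bibitem{guruswami} V. Guruswami, \emph{List Decoding of Error-Correcting Codes}. Springer, 2004.
\bibitem{sleator} D. D. Sleator and R. E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Comput. Syst. Sci.}, vol. 26, 1983.
\bibitem{esseen} C.-G. Esseen, ``On the Kolmogorov--Rogozin inequality for the concentration function,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, vol. 5, 1966.
\bibitem{babai} L. Babai, L. Fortnow, and C. Lund, ``Non-deterministic exponential time has two-prover interactive protocols,'' \emph{Comput. Complexity}, vol. 1, 1991.
\end{thebibliography}

\end{document}
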